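# Maintaining k–Medians over Data Streams with Arbitrary Expiration Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Points leave a sliding window in the order in which they entered it. We study metric $k$–median clustering when each point carries its own expiration time instead. Suppose that at most $N$ points are active at once, that nonzero distances lie in $[1,\Delta]$, and that the stream does not depend on the algorithm's coins. We give an algorithm that answers any given query, with probability $0.99$, by $k$ medians whose cost is within an absolute constant factor of optimal. Its summary holds, in expectation, $O(k\log N\Delta)$ points and $O(k\log 2k\cdot\log N\Delta)$ words in all. If $2k$ medians are allowed, $O(k\log N\Delta)$ words suffice. For $2\le k\le N^{0.99}$ and $\Delta=\mathrm{poly}(N)$, no constant-factor algorithm that reports stored points can keep asymptotically fewer points, even on an ordinary sliding window.

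## 1. INTRODUCTION

A streaming algorithm sees its input once and can remember little of it. In many applications it must also forget, because only current data should affect its answers. The *sliding window* model [9] expresses this by restricting every query to the last $N$ elements. The model assumes that elements become stale in their order of arrival. That assumption fails when records are delayed in transit, when feeds from several sites are combined, or when different records are valid for different lengths of time. The *expiration model* of Blank et al. [4] covers these cases by letting each element arrive with an arbitrary expiration time.

Babcock, Datar, Motwani, and O'Callaghan [2, Theorem 3] gave the first $k$–median algorithm for sliding windows. For polynomially bounded distances, $\tau<1/2$, and $k^{1/\tau}\log N<N^\tau$, it achieves a $2^{O(1/\tau)}$-approximation with $O(\frac{k}{\tau^4}N^{2\tau}\log^2N)$ memory and $\tilde O(k)$ amortized update time. Later work reduced the memory to $k$ times a power of $\log N$.

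We strengthen this theorem in two ways. We drop every assumption on the order of expiration, and we reduce the number of stored points to $O(k\log N\Delta)$ in expectation. The approximation factor is an absolute constant, and the expected amortized update time remains $\tilde O(k)$. Our algorithm is randomized, and its guarantee holds for each query on a stream fixed in advance. Sliding windows already require this many points in the range given in the abstract, so in that range arbitrary expiration times need asymptotically no additional points.

The idea is to surround each point $x$ with a ball of radius $\lambda u_x$, where $u_x\in(0,1]$ is random and $\lambda$ is a scale that we call the *price*. A set of medians at distance $d\le\lambda$ from $x$ misses this ball with probability about $d/\lambda$. Counting missed balls therefore measures cost. We discard a point when its ball contains the ball of a point that expires later. Containment is transitive, so no error accumulates when the substitute is discarded in its turn.

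The main difficulty is to count the survivors. At a single price about $k\log N$ points can survive, and different expiration times call for about $\log N\Delta$ different prices. A charging argument (Lemma 1) shows that these two logarithms do not multiply.

### 1.1 Related Work

Zhang and Guan [17] settled the variance problem left open in [2]. For metric $k$–median on sliding windows with polynomially bounded costs, Braverman, Lang, Levin, and Monemizadeh [7] obtained a constant factor in $O(k^3\log^6N)$ space. Borassi, Epasto, Lattanzi, Vassilvitskii, and Zadimoghaddam [5] reduced this to $O(k\log^4N\log\log N)$. For points in $[\Delta]^d$, Epasto, Mahdian, Mirrokni, and Zhong [10] and Woodruff, Zhong, and Zhou [16] obtained $(1+\epsilon)$-approximations with polylogarithmic overhead. We do not match their accuracy. The merge-and-reduce scheme of [16] could plausibly be adapted to arbitrary expirations, but it would keep that overhead.

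Tirthapura, Xu, and Busch [15] studied sums and medians of numbers that arrive out of order. Blank et al. [4] treat counting, sampling, diameter, and $k$–center in the expiration model, and they too discard points dominated in both time and space. Their $k$–center algorithm is deterministic and has ratio $O(k)$ with $O(k^2\log\Delta)$ words. We know of no published $k$–median bound in this model.

Several of our tools are borrowed. Discarding an element that is outlived by one with a smaller random label is priority sampling [1, 4], and sampling by importance in reverse time order appears in [6, 16]. Selecting a point with probability distance over price is due to Meyerson [12], and the geometric growth of the price follows [8]. Our domination rule resembles the random shifts of Miller, Peng, and Xu [13]. We also use the greedy procedure of Plesník [14], radii and hubs in the manner of Mettu and Plaxton [11], and an offline algorithm of Bajpai, Chakrabarty, Chekuri, and Negahbani [3].

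### 1.2 Model and Summary of Results

Points come from a finite metric space $(M,\ell)$ of any size, with nonzero distances in $[1,\Delta]$, where $\Delta\ge2$. A point is *active* from its arrival until its expiration time, which is revealed on arrival. Different arrivals count as different points even if they share a location. At most $N$ points are active at once, and $N$ and $\Delta$ are known. The stream and the query times are fixed in advance.

The *key* of a point is its expiration time together with a unique identifier that breaks ties. We write $y\prec x$, and say that $y$ *precedes* $x$, if $y$ expires **later** than $x$ in the order of keys. Every point that has arrived and precedes an active point is itself active. A word holds a point, a key, a distance, or an integer of $O(\log N\Delta)$ bits. A distance is computed in unit time.

PROBLEM 1. *On request, report at most $k$ points $C$ that approximately minimize $\sum_{x\in X}\ell(x,C)$, where $X$ is the set of active points. The benchmark $\mathrm{OPT}$ is the minimum over all $C\subseteq M$ with $|C|\le k$.*

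The sliding-window problem of [2] is the case in which the $i$-th point arrives at time $i$ and expires at time $i+N$.

Section 2 describes the summary and bounds its size. Section 3 extracts from it $2k$ medians (Theorem 1) and then $k$ medians (Theorem 2), and proves the lower bound (Theorem 3).

We use the following Chernoff bounds for a sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$. For $t\ge\mu$ we have $\Pr[Z\ge t]\le(e\mu/t)^t$, which is at most $2^{-t}$ if $t\ge6\mu$. Also $\Pr[Z\le\mu/2]\le e^{-\mu/8}$.

## 2. MAINTAINING A SUMMARY UNDER EXPIRATIONS

The summary has integer parameters $K\ge2k$ and $b\ge1$. We assume $K\le N$, since otherwise we can store all active points. The *prices* are $\lambda_i=2^i/K$ for $i\ge0$. Let $L=O(\log N\Delta)$ be the number of prices below $4N^2\Delta$.

Each point $x$ receives an independent *label* $u_x$, uniform on $\{1/N,2/N,\dots,1\}$. For $0\le t\le1$,
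$$t-1/N\le\Pr[u_x<t]\le\Pr[u_x\le t]\le t,$$
and $\Pr[u_x\le t]\ge t/2$ if also $t\ge1/N$.

Let $B_\lambda(x)$ be the closed ball of radius $\lambda u_x$ about $x$. A set *hits* a ball if it has a point in the ball, and *misses* it otherwise. We say that $y$ *dominates* $x$ at price $\lambda$ if
$$y\preceq x\quad\text{and}\quad\ell(x,y)\le\lambda(u_x-u_y).$$
This relation is transitive and persists when $\lambda$ grows. It implies $u_y\le u_x$ and $B_\lambda(y)\subseteq B_\lambda(x)$.

The procedure $\mathrm{Greedy}(Z,\lambda)$ scans a set $Z$ by increasing label, breaking ties by key. It selects $z$ whenever the points already selected miss $B_\lambda(z)$. Its output hits $B_\lambda(z)$ for every $z\in Z$. Two selected points $y,z$ are more than $\lambda\max(u_y,u_z)$ apart, so $B_{\lambda/2}(y)$ and $B_{\lambda/2}(z)$ are disjoint. Call $Z$ *crowded at $\lambda$* if more than $K$ points are selected. No set is crowded at a price $\lambda\ge N\Delta$, because every ball is then all of $M$.

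**Data Structure:** The summary has three parts.

- The *anchors* are stored points, with their labels and keys.
- Each price $\lambda$ has at most one *mark* $\tau_\lambda$, which is a key.
- A *record* for a point $x$ holds its label, its key, and a pointer to an anchor $p(x)$. It does not hold the location of $x$.

The marks define the price of a point:
$$\lambda(x)=\max\big(\{1/K\}\cup\{2\lambda:\tau_\lambda\prec x\}\big).$$
Thus $y\prec x$ implies $\lambda(y)\le\lambda(x)$. Marks will be placed only for crowded sets, so $\lambda(x)<2N\Delta$.

---

**Algorithm 1 (Insert):** Draw a label for the new point $x$, make $x$ an anchor, and create a record with $p(x)=x$. After every $KL$ arrivals, perform the following *sweep*.

1. Drop all expired anchors, records, and marks.
2. List the anchors in the order $\prec$. For each of the first $L$ prices $\lambda$, test every prefix whose length is a multiple of $K$. If it is crowded at $\lambda$, set $\tau_\lambda$ to the key of its last element, unless $\tau_\lambda$ already precedes that key.
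3. Scan the anchors in the order $\prec$. If another remaining anchor $y$ dominates $x$ at price $\lambda(x)$, remove $x$ from the anchors and redirect to $y$ all pointers to $x$.
4. Scan the records in the order $\prec$. Delete the record of $x$ if at least $b$ remaining records $y\prec x$ satisfy $u_y\le37u_x$ and $\ell(p(x),p(y))\le37\lambda(x)u_x$.

---

**Combination:** To combine summaries of disjoint streams, unite their anchors and their records, keep the $\prec$-first mark for each price, and sweep. The parameters must agree, and $N$ must bound the number of active points in the union. All our size and accuracy proofs apply to any schedule of insertions and combinations that is fixed in advance.

For the analysis, we continue to update $p(x)$ after the record of $x$ is deleted.

INVARIANT 1. *For every active $x$, the point $p(x)$ is an active anchor that dominates $x$ at price $\lambda(x)$. In particular, $\ell(x,p(x))\le\lambda(x)u_x$.*

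This holds on arrival, and the price of an active point never falls. When $y$ replaces $p(x)$, it dominates $p(x)$ at price $\lambda(p(x))\le\lambda(x)$, so transitivity applies.

INVARIANT 2. *Immediately after a sweep, for every price $\lambda$, some $2K$ points hit all balls $B_\lambda(x)$ with $x$ active and $\lambda(x)\le\lambda$.*

To see this, consider the end of Step 2, after which prices do not change. The anchors of price at most $\lambda$ form a prefix $Z$, and by Invariant 1 it is enough to hit their balls. If $Z$ is nonempty, let $Z'$ be its longest proper prefix whose length is a multiple of $K$, possibly zero. Then $Z'$ is not crowded at $\lambda$, or the last element of $Z$ would have price at least $2\lambda$. Hence $\mathrm{Greedy}(Z',\lambda)\cup(Z\setminus Z')$ is a suitable set.

Call $y$ a *neighbor* of $x$ if
$$y\prec x,\qquad u_y\le18u_x,\qquad \ell(x,y)\le18\lambda(x)u_x.$$
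The next lemma holds for every choice of labels.

LEMMA 1. *Immediately after a sweep, let $S$ be a set of active points, each having fewer than $t$ neighbors in $S$, where $t$ is a positive integer. Then $|S|\le8tKL$.*

PROOF. Color $S$ with $t$ colors in the order $\prec$, so that each point differs from its neighbors. It suffices to bound one color class, so assume $t=1$.

For each level $i<L$, use Invariant 2 to partition $\{x\in S:\lambda(x)\le\lambda_i\}$ into at most $2K$ groups, such that the balls $B_{\lambda_i}$ of each group have a common point. Choose a member of smallest label as the *leader* of each group. If $g$ is the leader of $x$ at level $i$, then $u_g\le u_x$ and $\ell(x,g)\le2\lambda_iu_x$.

Fix $x\in S$ with $\lambda(x)=\lambda_s$, and put $r_x=\lambda_su_x$. Let $g_s(x)$ be its leader at level $s$, and let $g_{i+1}(x)$ be the leader of $g_i(x)$ at level $i+1$. Put $\rho_i(x)=\lambda_iu_{g_i(x)}$. Omitting the argument $x$, we have
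$$\rho_s\le r_x,\qquad\rho_{i+1}\le2\rho_i,\qquad\ell(x,g_s)\le2r_x,\qquad\ell(g_i,g_{i+1})\le4\rho_i.$$
Say that $x$ is *open* at level $i\ge s$ if $\rho_s+\dots+\rho_{i-1}<r_x$. In that case $\rho_i\le2r_x$, and the path $x,g_s,\dots,g_i$ has length at most $6r_x$.

At every level $i<L$ at which it is open, $x$ pays $\rho_i/r_x$ to the pair $(i,g_i)$. The first price $\lambda_i\ge N\lambda(x)$ is below $4N^2\Delta$, and at that level $\rho_i\ge\lambda(x)\ge r_x$. Hence $x$ pays at least $1$ in total.

Now suppose that $y\prec x$ both pay the pair $(i,g)$, and let $\lambda(x)=\lambda_s$. Put $w=y$ if $\lambda(y)=\lambda_s$, and $w=g_{s-1}(y)$ otherwise. In the second case $\lambda(w)<\lambda(x)$, and $\lambda_su_w=2\rho_{s-1}(y)<2r_y$ because $y$ is open at level $i\ge s$. So in both cases $w\in S$, $w\prec x$, and $\lambda_su_w\le2r_y$. Since $w$ lies on the path from $y$ to $g$,
$$\ell(x,w)\le\ell(x,g)+\ell(g,w)\le6r_x+6r_y.$$
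If $r_y\le2r_x$, these inequalities make $w$ a neighbor of $x$, which is excluded. Therefore $r_y>2r_x$.

The radii of the points that pay $(i,g)$ thus grow by factors greater than $2$, and each is at least $\lambda_iu_g/2$. The pair receives at most $2+1+\frac12+\dots=4$. There are at most $2KL$ pairs, so $|S|\le8KL$. □

LEMMA 2. *After any given sweep there are at most $8bKL$ records. For every $t\ge0$, the probability that there are more than $100(8KL+1+t)$ anchors is at most $e^{-t}$.*

PROOF. If $y$ is a neighbor of $x$, then Invariant 1 gives $\ell(p(x),p(y))\le(1+18+18)\lambda(x)u_x$. By Step 4, each surviving record has fewer than $b$ neighbors among the surviving records. Lemma 1 gives the first claim.

List the active points as $x_1\prec x_2\prec\cdots$. In Steps 2 and 3, what happens at a key depends only on the anchors and marks at or before that key. The sweep times are fixed. By induction over the sweeps, $\lambda(x_j)$ is therefore determined by the labels of $x_1,\dots,x_{j-1}$. The same is true of
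$$\theta_j=\min_{i<j}\max\{u_{x_i},\ \ell(x_i,x_j)/\lambda(x_j)\},\qquad\theta_1=\infty.$$
Let $A_j$ indicate the event $u_{x_j}<2\theta_j$, and let $I_j\le A_j$ indicate the event $18u_{x_j}<\theta_j$.

If $A_j=0$, the minimizing $x_i$ dominates $x_j$ at price $\lambda(x_j)$. So does the anchor $p(x_i)$, and $x_j$ is not an anchor after Step 3. Hence there are at most $\sum A_j$ anchors. A point with $I_j=1$ has no neighbor, so $\sum I_j\le8KL$ by Lemma 1.

Conditioned on the labels of $x_1,\dots,x_{j-1}$, we have $\mathbf E A_j\le36(\mathbf E I_j+1/N)$. Checking the three possible values of $(A_j,I_j)$ gives
$$e^{A_j/100-I_j}\le1+A_j/99-I_j/2.$$
The conditional expectation of the right side is at most $1+1/N$. Hence $\mathbf E\exp(\sum A_j/100-\sum I_j)\le e$, and Markov's inequality finishes the proof. □

Between sweeps the summary gains at most $KL$ anchors and records. With $n$ anchors, Step 2 makes at most $Ln/K$ tests. Each takes $O(nK)$ time, since it can stop after $K+1$ selections. The other steps take time quadratic in the size of the summary. Lemma 2 gives $\mathbf E n^2=O(K^2L^2)$, so the expected amortized time per arrival is $O(KL(L+b^2))$.

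## 3. CLUSTERING THE ACTIVE POINTS

Fix a query time, and let $X$ be the set of active points. Queries ignore expired entries. Let $\bar\lambda$ be the largest of $1/K$ and the values $2\lambda$ for which $\tau_\lambda$ exists and is unexpired. Then $\lambda(x)\le\bar\lambda$ for all $x\in X$. Note that every unexpired mark was placed for a crowded subset of $X$.

Suppose $\mathrm{OPT}=0$. Then $X$ occupies at most $k$ locations, no subset of $X$ is crowded, and $\bar\lambda=1/K<1$. By Invariant 1 there is an anchor at every location of $X$, and both query procedures below return these locations. From now on we assume $\mathrm{OPT}\ge1$.

Let $C^*=\{o_1,\dots,o_k\}$ be optimal, with clusters $X_1,\dots,X_k$, and put $d_x=\ell(x,C^*)$. Let $\Lambda$ be the smallest price that is at least $10^7\,\mathrm{OPT}/K$. This price does not depend on the labels, and $K\Lambda=O(\mathrm{OPT})$. We make no attempt to optimize constants.

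### 3.1 Clustering with 2k Medians

LEMMA 3. *With probability at least $1-e^{-3K}$, the set $C^*$ misses at most $K/2$ of the balls $B_{\Lambda/2}(x)$, $x\in X$. In that case no subset of $X$ is crowded at any price $\lambda\ge\Lambda$, and $\bar\lambda\le\Lambda$.*

PROOF. The balls are missed independently, and the expected number missed is at most $2\,\mathrm{OPT}/\Lambda\le2K/10^7$. The failure probability is at most $(4e/10^7)^{K/2}\le e^{-3K}$.

The points selected by Greedy at a price $\lambda\ge\Lambda$ have disjoint balls $B_{\Lambda/2}$. The set $C^*$ hits at most $k\le K/2$ of these and misses at most $K/2$. So no subset is crowded at $\lambda$, and all unexpired marks belong to prices at most $\Lambda/2$. □

The next lemma gives a converse that holds for all solutions at once: missing few balls implies a small truncated cost.

LEMMA 4. *Fix a real $\lambda>0$ and numbers $q_x\in(0,1]$, all independent of the labels. With probability at least $1-e^{-3K}$, every nonempty $C\subseteq M$ satisfies*
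$$\sum_{x\in X}\min\{\ell(x,C),\lambda q_x\}\le2\,\mathrm{OPT}+\lambda\,(21K+4W(C)),$$
*where $W(C)$ is the number of $x\in X$ with $u_x\le q_x$ and $\ell(x,C)>\lambda u_x$.*

PROOF. For $t\ge0$, put
$$\pi_x(t)=\min\{q_x,\ \max(t-d_x,0)/\lambda\},\qquad\mu_j(t)=\sum_{x\in X_j}\pi_x(t).$$
Each $\mu_j$ is continuous and nondecreasing, with $\mu_j(0)=0$. For an integer $n$ in its range, let $t_j(n)$ be the least $t$ with $\mu_j(t)=n$.

For a vector $\mathbf n=(n_1,\dots,n_k)$ of such integers, let $Z_{\mathbf n}$ count, over all $j$, the points $x\in X_j$ with $u_x<\pi_x(t_j(n_j))$. If the entries of $\mathbf n$ sum to $s\ge1$, then $Z_{\mathbf n}$ is a sum of independent indicators with mean at least $s-1$. Since $1-1/e>5/8$,
$$\Pr[Z_{\mathbf n}\le s/4]\le e^{s/4}\,\mathbf E e^{-Z_{\mathbf n}}\le e^{1-3s/8}.$$
The sum of these probabilities over all vectors with $s\ge20K$ is at most
$$e^{1-5K}(1-e^{-1/8})^{-k}\le e^{1-5K}9^{K/2}\le e^{-3K}.$$
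Outside this event, every vector satisfies $s\le20K+4Z_{\mathbf n}$.

Given $C$, put $D_j=\ell(o_j,C)$ and $n_j=\lfloor\mu_j(D_j)\rfloor$. For $x\in X_j$, the triangle inequality gives
$$\lambda\pi_x(D_j)\le\min\{\ell(x,C),\lambda q_x\}\le\lambda\pi_x(D_j)+2d_x.$$
As $t_j(n_j)\le D_j$, the left inequality shows that $Z_{\mathbf n}\le W(C)$. The right inequality bounds the sum in the lemma by $\lambda(s+k)+2\,\mathrm{OPT}$. □

**Estimation:** Find the smallest price $\lambda\ge\bar\lambda$ at which the set of active anchors is not crowded, and return the output of Greedy on this set at that price.

Under Lemma 3 we have $\lambda\le\Lambda$. By Invariant 1, the output $C$ then hits $B_\Lambda(x)$ for every $x\in X$. In particular $\ell(x,C)\le\Lambda$. Apply Lemma 4 at $\Lambda$ with all $q_x=1$. Since $W(C)=0$, the cost of $C$ is at most $2\,\mathrm{OPT}+21K\Lambda$. This procedure never consults the records, so they can be omitted. We have proved the following.

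THEOREM 1. *In the model of Section 1.2, for every $K\ge2k$, there is a summary of $O(K\log N\Delta)$ words in expectation, with expected amortized update time $O(K\log^2N\Delta)$. On any given query it returns at most $K$ active points. With probability at least $1-2e^{-3K}$, their cost is $O(\mathrm{OPT})$.*

### 3.2 Returning Exactly k Medians

With only $k$ medians, some balls must be missed, and we need to know how many points each one stands for. The records provide this information. They contain a sample whose rate varies from place to place, and the local rate can be estimated from the records themselves.

Let $0<\delta\le1/2$ be the allowed failure probability. For a sufficiently large absolute constant $c$, set
$$K=2k+\lceil c\ln(1/\delta)\rceil,\qquad a=\lceil c\ln(K/\delta)\rceil,\qquad m=1200a,\qquad b=6m.$$

We use the polynomial-time $9$-approximation for *priority $k$–center with outliers* [3, Theorem 4]. The input to that problem is a finite metric space, a radius $r(v)>0$ for each point $v$, and an integer $n$. The goal is a set $S$ of at most $k$ of the points that minimizes $\alpha$, subject to at least $n$ points $v$ lying within $\alpha r(v)$ of $S$.

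For a family $F$ of balls, let $27F$ denote the same family with all radii multiplied by $27$. The cited algorithm has the following consequence.

> If some $k$ points of $M$ miss at most $K$ balls of $F$, then in polynomial time we can find at most $k$ ball centers that miss at most $K$ balls of $27F$.

Indeed, create one point for each ball, and add the smallest radius in $F$ to the distance between any two of these points. This gives a metric even when centers coincide. Replace each of the given $k$ points by the center of the smallest ball that it hits, if there is one. The result has $\alpha\le3$ for $n=|F|-K$.

**Estimation:** If the active anchors occupy at most $k$ locations, return these locations. Otherwise, for a price $\lambda$ and an active record $x$, let $s_x(\lambda)$ be the $a$-th smallest value of
$$\max\{u_y,\ \ell(p(x),p(y))/\lambda\}$$
over all active records $y$, including $x$. It is $\infty$ if there are fewer than $a$ active records. Put $h_x(\lambda)=\min\{1,s_x(\lambda)\}$, and call $x$ *used* if $u_x\le s_x(\lambda)/2$.

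The family $F_\lambda$ has $K+1$ balls for each used $x$. They have center $p(x)$ and radii
$$\lambda\,(2u_x+j\,h_x(\lambda)),\qquad j=0,1,\dots,K.$$
Run the offline algorithm on $F_{\lambda_0},F_{\lambda_1},\dots$ in turn. Return the first output that misses at most $K$ balls of the corresponding family $27F_\lambda$, padded with active anchors to size $k$. The search ends by the first price that is at least $N\Delta$.

**Analysis:** We need to study only the price $\Lambda$. Unless stated otherwise, $s_x$, $h_x$, and "used" refer to this price. We first make some definitions that do not depend on the labels.

For $x\in X$, let $\sigma_x$ be the least $\rho>0$ with
$$\rho\cdot|\{y\in X:\ell(x,y)\le\Lambda\rho\}|\ge m.$$
The *core* of $x$ is the set of points of $X$ within distance $\Lambda\sigma_x$ of $x$. It has at least $m/\sigma_x$ points, so $\sigma_x\ge m/N$. By minimality, at most $m/\sigma_x$ points are at distance strictly less than $\Lambda\sigma_x$.

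Let $\bar d_j$ be the average of $d_x$ over $X_j$. At least half of $X_j$ is within $2\bar d_j$ of $o_j$. Hence $\sigma_x\le(d_x+2\bar d_j)/\Lambda+2m/|X_j|$ for $x\in X_j$, and
$$\sum_{x\in X}\sigma_x\le3\,\mathrm{OPT}/\Lambda+2mk\le2mK.\tag{1}$$

Scan $X$ by increasing $\sigma_x$, and make $x$ a *hub* unless a hub already chosen lies within $4\Lambda\sigma_x$ of it. The balls of radius $2\Lambda\sigma_f$ about the hubs $f$ are disjoint. If $C^*$ misses such a ball, the core of $f$ contributes at least $\Lambda m$ to $\mathrm{OPT}$. So there are at most $k+\mathrm{OPT}/(\Lambda m)\le K$ hubs.

Partition $X$ into *cells*, one for each hub. The core of a hub goes to that hub, and every other point goes to a hub that prevented its selection. For $x$ in the cell of $f$,
$$\sigma_f\le2\sigma_x\qquad\text{and}\qquad\ell(x,f)\le4\Lambda\sigma_x.\tag{2}$$
This is immediate outside the core. If a core point had $\sigma_x<\sigma_f/2$, some hub chosen before $f$ would lie within $4\Lambda\sigma_x+\Lambda\sigma_f<4\Lambda\sigma_f$ of $f$, which is impossible. This proves (2) for core points too. Core points also satisfy $\sigma_x\le2\sigma_f$, because the whole core is within $2\Lambda\sigma_f$ of them.

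Finally, put
$$\gamma=1/28800,\qquad H=14/\gamma,\qquad q_x=\min\{1,\gamma\sigma_x\}.$$
Since $\gamma m=a/24\ge1$, we have $q_x\ge1/N$. Call $x$ *sampled* if $u_x\le q_x$.

LEMMA 5. *Each of the following statements fails with probability at most $\delta/6$.*

*(a) For every $x\in X$ with $u_x\le7\sigma_x$, among the other points of $X$ at distance less than $\Lambda\sigma_x$, fewer than $b$ have label at most $\sigma_x$, and fewer than $a-1$ have label at most $2\gamma\sigma_x$.*

*(b) Every hub $f$ with $\sigma_f\le2$ has at least $a$ core points of label at most $\sigma_f/200$.*

*(c) The sum of $d_x/(\Lambda q_x)$ over all $x\in X$ with $u_x\le Hq_x$ is at most $K/2$.*

*(d) For each hub $f$ with $\gamma\sigma_f\le2$, list its cell by increasing $\sigma_x$, breaking ties by key. For every prefix $D$ at least as large as the core of $f$, the sum of $1/q_x$ over the sampled $x\in D$ is at least $|D|/8$.*

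PROOF. (a) The two counts are independent of $u_x$. Their means are at most $m=b/6$ and $2\gamma m\le(a-1)/6$. By (1), the failure probability is at most $14mK(2^{-b}+2^{1-a})$.

(b) The count has mean at least $(m/\sigma_f)(\sigma_f/400)=3a$. The failure probability is at most $Ke^{-3a/8}$.

(c) The terms with $q_x=1$ total at most $\mathrm{OPT}/\Lambda\le K/4$. For any other $x$, some point $y$ of its core has $d_y\le\sigma_x\mathrm{OPT}/m$. Therefore
$$\frac{d_x}{\Lambda q_x}\le\frac{\Lambda\sigma_x+\sigma_x\mathrm{OPT}/m}{\Lambda\gamma\sigma_x}\le\frac{1+K/m}{\gamma}.$$
These terms are included independently, and their expected total is at most $H\cdot\mathrm{OPT}/\Lambda\le K/24$. After scaling them into $[0,1]$, the Chernoff bound shows that they total more than $K/4$ with probability at most $2^{-\gamma\min(K,m)/8}$.

(d) Put $t=\gamma\sigma_f/2\le1$. By (2), $t\le q_x$ throughout the cell. The variables $(t/q_x)\mathbf 1[u_x\le q_x]$ are independent, lie in $[0,1]$, and have mean at least $t/2$. So in a prefix of length $n$, the sum of $1/q_x$ over sampled points is below $n/4$ with probability at most $e^{-nt/16}$.

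Apply this to the prefixes whose length $n$ is $2^i$ times the size of the core, for $i\ge0$. For these, $nt\ge2^ia/48$. Every $D$ in the statement contains such a prefix with $n\ge|D|/2$. The failure probability is at most $K\sum_{i\ge0}e^{-2^ia/768}$.

All four bounds are at most $\delta/6$ when $c$ is large enough. □

For the next three lemmas we assume (a)–(d), the event of Lemma 3, and the event of Lemma 4 for $\lambda=55\Lambda$ and the numbers $q_x$ above. Together they hold with probability at least $1-\delta$. In particular, no point of $X$ has ever had a price above $\Lambda$.

LEMMA 6. *Every sampled point has a record and is used. Every used $x$ satisfies $u_x\le h_x$ and $q_x\le h_x\le Hq_x$.*

PROOF. Suppose that the record of $x\in X$ was deleted. By Step 4 and Invariant 1, there were $b$ points $y\prec x$ with $u_y\le37u_x$ and $\ell(x,y)\le75\Lambda u_x$. These points are still active. Hence (a) implies that every $x\in X$ with $75u_x<\sigma_x$ still has its record. This covers all sampled points and, by (2), all the points provided by (b).

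Let $x$ be used. Then $u_x\le h_x$ by definition. If $\sigma_x\le1$, the hub $f$ of $x$ has $\sigma_f\le2$. Each of the $a$ points $y$ from (b) has $u_y\le\sigma_x/100$ and
$$\ell(p(x),p(y))/\Lambda\le u_x+4\sigma_x+\sigma_f+u_y\le u_x+7\sigma_x.$$
Thus $2u_x\le s_x\le u_x+7\sigma_x$, which gives $u_x\le7\sigma_x$ and $h_x\le14\sigma_x$. These last two inequalities are trivial if $\sigma_x>1$. Since also $h_x\le1$, we obtain $h_x\le Hq_x$.

Now let $x$ be used or sampled, and suppose that $s_x<2\gamma\sigma_x$. In either case $u_x\le\gamma\sigma_x$. By the definition of $s_x$, at least $a-1$ other points $y$ have $u_y\le2\gamma\sigma_x$ and
$$\ell(x,y)\le\Lambda(u_x+s_x+u_y)\le5\gamma\Lambda\sigma_x<\Lambda\sigma_x.$$
This contradicts (a). So $s_x\ge2\gamma\sigma_x\ge2q_x$. It follows that $h_x\ge q_x$, and that sampled points are used. □

LEMMA 7. *The returned set misses at most $K$ balls of $27F_\Lambda$.*

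PROOF. This is clear if the locations of all active anchors are returned. Otherwise, observe that $C^*$ can miss ball number $j$ of a used point $x$ only if $d_x>\Lambda(u_x+jh_x)$. By Lemma 3, this happens at most $K/2$ times with $j=0$. For each used $x$ it happens for at most $d_x/(\Lambda q_x)$ values $j\ge1$. By Lemma 6 and (c), these total at most $K/2$. So $C^*$ misses at most $K$ balls of $F_\Lambda$, and the search stops at a price $\lambda\le\Lambda$.

As the price grows, $s_x(\lambda)$ does not increase and $\lambda h_x(\lambda)$ does not decrease. Hence every $x$ used at $\Lambda$ is also used at $\lambda$, and each of its balls in $F_\Lambda$ contains the ball with the same number in $F_\lambda$. □

LEMMA 8. *Every nonempty $C$ that misses at most $K$ balls of $27F_\Lambda$ has cost $O(\mathrm{OPT})$.*

PROOF. For a sampled $x$, let $j_x$ be the number of its balls in $27F_\Lambda$ that $C$ misses. Then $\sum j_x\le K$. The balls of $x$ are nested, so $C$ hits the one numbered $j_x$. By Invariant 1 and Lemma 6,
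$$\ell(x,C)\le55\Lambda u_x+27H\Lambda j_xq_x.\tag{3}$$
At most $K$ sampled points therefore have $\ell(x,C)>55\Lambda u_x$. Lemma 4 gives
$$\sum_{x\in X}\min\{\ell(x,C),55\Lambda q_x\}\le2\,\mathrm{OPT}+55\Lambda\cdot25K=O(\mathrm{OPT}).\tag{4}$$
We bound the cost of three kinds of points separately.

**Case 1** ($q_x=1$): The point is sampled. By (3), its cost exceeds its term in (4) by at most $27H\Lambda j_x$. These excesses total $O(K\Lambda)$.

**Case 2** ($q_x<1$ and $\ell(x,C)\le36\Lambda\sigma_x$): The cost of $x$ is at most $1/\gamma$ times its term in (4).

**Case 3** ($q_x<1$ and $\ell(x,C)>36\Lambda\sigma_x$): Consider a cell that contains such a point $x$. Let $f$ be its hub, and put $R=\ell(f,C)$. By (2), we have $\gamma\sigma_f\le2$ and $R>32\Lambda\sigma_x\ge16\Lambda\sigma_f$.

Let $D$ consist of the points $y$ of the cell with $8\Lambda\sigma_y\le R$. It contains the core of $f$ and all Case 3 points of the cell, and it is a prefix to which (d) applies. By (2), every $y\in D$ satisfies $R/2\le\ell(y,C)\le3R/2$.

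A sampled $y\in D$ has $55\Lambda u_y\le55\gamma\Lambda\sigma_y\le R/4$. So (3) yields $R/q_y\le108H\Lambda j_y$. By (d),
$$\sum_{y\in D}\ell(y,C)\le\tfrac32R|D|\le12\sum_{\text{sampled }y\in D}\frac R{q_y}\le1296H\Lambda\sum_{\text{sampled }y\in D}j_y.$$
The cells are disjoint, so Case 3 contributes $O(K\Lambda)=O(\mathrm{OPT})$ in total. □

Lemmas 2, 7, and 8 give our main result.

THEOREM 2. *Consider a stream, fixed in advance, with arbitrary expiration times, at most $N$ active points, and nonzero distances in $[1,\Delta]$. Let $0<\delta\le1/2$ and $\kappa=k+\log_2(1/\delta)$. There is an algorithm with the following properties.*

1. *On any given query it returns at most $k$ active points. With probability at least $1-\delta$, their cost is at most an absolute constant times $\mathrm{OPT}$.*
2. *At any given time its summary holds $O(\kappa\log N\Delta)$ points, both in expectation and with probability at least $1-\delta$. It holds $O(\kappa\log(\kappa/\delta)\log N\Delta)$ further words.*
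3. *Its expected amortized update time is $O\big(\kappa\log N\Delta\cdot(\log N\Delta+\log^2(\kappa/\delta))\big)$. A query takes time and temporary space polynomial in the size of the summary, $\kappa$, and $\log N\Delta$.*

### 3.3 A Lower Bound on Stored Points

For completeness we show that the number of stored points cannot be reduced in general. The proof uses groups of geometrically decreasing importance, a standard device in this area [9, 16]. It concerns algorithms that can report an input point only if they have kept it since one of its arrivals.

THEOREM 3. *Fix $\alpha\ge1$, and let $2\le k\le N/2$. Suppose that such an algorithm works on sliding windows of size $N$ and answers each query with cost at most $\alpha\,\mathrm{OPT}$ with probability at least $2/3$. Then on some stream, at some time, it stores $\Omega(\min\{N,\,k\log(N\Delta/k)\})$ points in expectation. This holds even if it may report more than $k$ medians.*

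PROOF. Let $\beta=\lceil4\alpha\rceil$. Take the path metric of a star with root $v$, whose leaves form groups $G_{h-1},\dots,G_0$ of size $k-1$. We use two variants. In the first, each leaf of $G_i$ has edge length $1$ and is sent $\beta^i$ times. In the second, it has edge length $\beta^i$ and is sent once.

Send the groups in the order listed, and then send $v$ forever. Take $h$ as large as possible, subject to the groups fitting in one window and all distances being at most $\Delta$. This gives $h=\Omega(\log(N/k))$ in the first variant and $h=\Omega(\min\{\log\Delta,N/k\})$ in the second.

For each $i$, some window consists of $G_i,\dots,G_0$ and copies of $v$. On this window the medians $G_i\cup\{v\}$ cost at most $2(k-1)\beta^{i-1}$. Each leaf of $G_i$ that is not reported costs at least $\beta^i$. So an $\alpha$-approximation contains at least half of $G_i$, and these leaves were in memory just after the last leaf arrived. Summing over $i$, the expected number of points stored at that moment is at least $h(k-1)/3$. The better of the two variants gives the bound. □

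## 4. CONCLUSIONS AND OPEN PROBLEMS

On a stream fixed in advance, a constant-factor $k$–median solution can be recovered with constant probability from $O(k\log N\Delta)$ stored points, whatever the order of expiration. For $2\le k\le N^{0.99}$ and $\Delta=\mathrm{poly}(N)$, this matches the lower bound for sliding-window algorithms that report stored points. With $2k$ medians the total number of words also matches that bound.

With exactly $k$ medians, our records cost an additional factor of $O(\log k)$ in words, and we do not know whether this factor is necessary. Our approximation constants are large, and it would be useful to obtain small ones in the same space. Our analysis also does not cover streams that adapt to the algorithm's earlier answers.

## 5. REFERENCES

[1] B. Babcock, M. Datar, and R. Motwani. "Sampling from a Moving Window over Streaming Data." In *Proc. SODA*, 2002.

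[2] B. Babcock, M. Datar, R. Motwani, and L. O'Callaghan. "Maintaining Variance and k–Medians over Data Stream Windows." In *Proc. PODS*, 2003.

[3] T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani. "Revisiting Priority k-Center: Fairness and Outliers." In *Proc. ICALP*, 2021. Theorem numbering as in arXiv:2103.03337.

[4] L. Blank, S. Cabello, M. T. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. "The Expiration Streaming Model: Diameter, k-Center, Counting, Sampling, and Friends." arXiv:2509.07587.

[5] M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. "Sliding Window Algorithms for k-Clustering Problems." In *Proc. NeurIPS*, 2020.

[6] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. "Near Optimal Linear Algebra in the Online and Sliding Window Models." In *Proc. FOCS*, 2020.

[7] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. "Clustering Problems on Sliding Windows." In *Proc. SODA*, 2016.

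[8] M. Charikar, L. O'Callaghan, and R. Panigrahy. "Better Streaming Algorithms for Clustering Problems." In *Proc. STOC*, 2003.

[9] M. Datar, A. Gionis, P. Indyk, and R. Motwani. "Maintaining Stream Statistics over Sliding Windows." *SIAM Journal on Computing* 31(6), 2002.

[10] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong. "Improved Sliding Window Algorithms for Clustering and Coverage via Bucketing-Based Sketches." In *Proc. SODA*, 2022.

[11] R. R. Mettu and C. G. Plaxton. "The Online Median Problem." *SIAM Journal on Computing* 32(3), 2003.

[12] A. Meyerson. "Online Facility Location." In *Proc. FOCS*, 2001.

[13] G. L. Miller, R. Peng, and S. C. Xu. "Parallel Graph Decompositions Using Random Shifts." In *Proc. SPAA*, 2013.

[14] J. Plesník. "A Heuristic for the p-Center Problem in Graphs." *Discrete Applied Mathematics* 17(3), 1987.

[15] S. Tirthapura, B. Xu, and C. Busch. "Sketching Asynchronous Streams over a Sliding Window." In *Proc. PODC*, 2006.

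[16] D. P. Woodruff, P. Zhong, and S. Zhou. "Near-Optimal k-Clustering in the Sliding Window Model." In *Proc. NeurIPS*, 2023.

[17] L. Zhang and Y. Guan. "Variance Estimation over Sliding Windows." In *Proc. PODS*, 2007.
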